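# Cyclic and Deterministic Tracking of a Drifting Minimum under Time-Varying Curvature: A Sharp Threshold and an Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately the minimum point of a nonstationary functional on $\mathbb R^d$, $d\ge2$, can be tracked from one exact value per step. The functional is $\mu$-strongly convex, has an $M$-Lipschitz gradient and minimum value zero, and its minimum point moves by at most $\delta$ per step. Otherwise it may change arbitrarily, depending on the past but not on the current random perturbation. We prove that the minimax error of deterministic algorithms is $\delta K^d$, where $K=(M+\mu)/(2\sqrt{M\mu})$, up to a factor $O(d^4\ln^2d)$ independent of $\mu$ and $M$. The base $K$ remains exact when the algorithm may randomize inside a predictable affine subspace of dimension $o(d)$. For cyclic algorithms with a fixed number $k\ge2$ of equal blocks there is a sharp threshold. An error $O(d^2\delta)$ is attainable for every fixed $M/\mu<(\sqrt k+1)/(\sqrt k-1)$, and above this value the worst-case error of every such algorithm is exponential in $d$.

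*Keywords:* stochastic approximation, parameter tracking, cyclic algorithm, minimax lower bound, relative error, isodiametric inequality

## 1. INTRODUCTION

Sensor networks, groups of robots, and other large systems often have to be tuned during operation, when the only feedback is the current value of a loss function. The best parameters drift, and the shape of the loss around them changes as well. A designer must then decide how many parameters to perturb at once and whether the perturbations need to be random.

Search algorithms that randomly perturb all coordinates [1, 2] can track a drifting minimum when run with a constant step size [3]. They have been simplified in two ways: by using deterministic perturbations [4], and by processing blocks of coordinates cyclically [5]. Granichin and Erofeeva [6] applied the cyclic approach to tracking and gave an error bound polynomial in the dimension $d$ and the number of blocks $k$. Their monotonicity assumption is imposed on every block separately. It holds for a sum of strongly convex losses of individual objects, but does not follow from strong convexity of the whole functional.

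We ask how far such a guarantee extends to functionals that couple the blocks. The stationary theory suggests a polynomial loss. For a fixed quadratic, the gap between cyclic and randomized coordinate descent is polynomial [7]. A fixed smooth strongly convex function can be minimized deterministically with a number of values linear in $d$ [8].

When the curvature may vary in time between $\mu$ and $M$, in a way that can depend on past measurements, the answer is different. With a fixed number $k\ge2$ of equal blocks, a polynomial guarantee is possible for $M/\mu<(\sqrt k+1)/(\sqrt k-1)$ and impossible above this value. For blocks of size $o(d)$, and for deterministic algorithms, we find the exact exponential rate. The best error is $\delta K^{d+o(d)}$, where $\delta$ bounds the drift and $K^2=(M+\mu)^2/(4M\mu)$ is the constant of the Kantorovich inequality. Perturbing all coordinates gives a polynomial error for every $M/\mu$. All these results concern exact measurements and a known minimum value.

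The closest earlier results are about static problems with adversarial errors. The works [9–11] obtain lower bounds for convex optimization with additive errors by hiding a random direction and taking a union bound along a reference run. We use this method too. The matching algorithms in [10, 11] locate the noise level at which polynomially many queries cease to suffice, but not the exponent beyond that level. Moran and Nesterova [12] study localization from approximate distances and note that, for purely relative errors, grid refinement converges geometrically. In our notation the grid argument needs at least about $(M/\mu)^{d/2}$ queries. We reduce the base $\sqrt{M/\mu}$ to $K$ and show that $K$ is optimal. To our knowledge, the exact base was not known even for this static problem.

The main new ingredient is a geometric lemma that finds two distant balls of large mass for any measure not concentrated in a small ball. Related separation statements are usually proved by packing arguments [13], and two-sided tail bounds for general measures appear in [14]. These lose constants in the exponent. We obtain the sharp exponent from the isodiametric inequality.

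Section 2 states the problem, the lower bound, and the threshold for cyclic algorithms. Section 3 constructs a deterministic algorithm that attains the base $K$. Section 4 gives examples, and Section 5 lists open questions. All proofs of lemmas and theorems are collected in the Appendix.

## 2. TRACKING WITH PERTURBATIONS IN A PREDICTABLE SUBSPACE

### 2.1. Nonstationary Functional and Observation Plans

Let $d\ge2$, $0<\mu<M$, and $\delta>0$ be known. At time $t=1,2,\ldots$ an algorithm chooses $x_t\in\mathbb R^d$, observes

$$y_t=f_t(x_t),\tag{1}$$

and outputs an estimate $\widehat\theta_t$ of the minimum point $\theta_t$ of $f_t$.

Let $\zeta_0,\zeta_1,\ldots$ be independent sources of randomness, and let $\mathcal F_t$ be generated by $\zeta_0,\ldots,\zeta_t$. The algorithm receives $\zeta_t$ at time $t\ge1$ and never sees $\zeta_0$. A *scenario* is a sequence $\{f_t\}$ satisfying the following assumptions.

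1. *The function $f_t$ is $\mu$-strongly convex, its gradient is $M$-Lipschitz, and $f_t(\theta_t)=0$.*
2. *The drift is bounded: $\theta_0=0$ and $\|\theta_t-\theta_{t-1}\|\le\delta$.*
3. *The function $f_t$ is $\mathcal F_{t-1}$-measurable.*

The last assumption corresponds to the measurability condition in [6, Section 2.1]. The first implies

$$\frac\mu2\|x_t-\theta_t\|^2\le y_t\le\frac M2\|x_t-\theta_t\|^2.\tag{2}$$

**Definition.** An algorithm has *rank* $q$ if, for every $t$, the point $x_t$ lies in an affine subspace $E_t$ of dimension at most $q$ that is determined by $(\zeta_s,y_s)$, $1\le s<t$. The minimax error is

$$L_q=\inf_{\text{algorithms of rank }q}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}\sqrt{\mathrm E\|\widehat\theta_t-\theta_t\|^2}.$$

Clearly $L_0\ge L_1\ge\dots\ge L_d$. Deterministic algorithms have rank $0$. A cyclic algorithm with blocks of size at most $q$ has rank $q$, whether its inactive coordinates are set to zero or held at the current estimate. The definition also allows the blocks to be reordered or rotated on the basis of past data. It does not cover drawing the active block at random at the current step.

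We denote

$$\kappa=\frac M\mu,\qquad \varepsilon=\frac{M-\mu}{M+\mu},\qquad K=\frac{M+\mu}{2\sqrt{M\mu}}=\frac1{\sqrt{1-\varepsilon^2}},\qquad c=M(1-\varepsilon)=\mu(1+\varepsilon).$$

Further, $B(z,r)$ is a closed Euclidean ball, $\omega_d$ is the volume of the unit ball, and $C$ stands for absolute constants.

### 2.2. Lower Bound on the Tracking Error

Quadratics with very different minimum points can coincide on a whole subspace.

**Lemma 1.** *Let $E$ be an affine subspace. Suppose that $\|\xi\|\le1$ and*

$$\|\xi-\varepsilon x\|\ge 1/K,\qquad \|\xi+\varepsilon x\|\ge 1/K\qquad\text{for all }x\in E.\tag{3}$$

*Then there is a symmetric matrix $H$ with $\mu I\preceq H\preceq MI$ such that*

$$(x-\xi)^{\mathrm T}H(x-\xi)=c\,(\|x\|^2+1)\qquad\text{for all }x\in E.\tag{4}$$

The right-hand side of (4) does not depend on $\xi$, and (3) fails only in two tubes of radius $1/K$. For $\xi$ uniform in $B(0,1)$, put

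$$p_q=\mathbb P\{\xi_1^2+\dots+\xi_{d-q}^2\le K^{-2}\},\qquad h(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

**Theorem 1.** *If $0\le q\le d-2$, then $L_q\ge\delta/(20p_q)$, even when all $f_t$ are required to be quadratic. In particular, $L_0\ge\delta K^d/20$, and*

$$L_q\ge\frac\delta{20}\exp\left\{\frac{d+2}2\,h\!\left(\frac{q+2}{d+2},\varepsilon^2\right)\right\}\qquad\text{if }\ \frac{q+2}{d+2}<\varepsilon^2.\tag{5}$$

The scenarios in the proof depend on the algorithm only through the subspaces $E_t$. If the subspaces of a cycle are fixed before its perturbation is drawn, then the functions of that cycle are independent of the perturbation, as assumption 7 of [6] requires. Against a deterministic algorithm the entire scenario can be fixed in advance.

### 2.3. The Threshold for Cyclic Stochastic Approximation

Let $d=kq$ and split the coordinates into $k$ blocks of size $q$. Suppose that

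$$\gamma=1-\varepsilon\sqrt k>0.\tag{6}$$

We apply the one-point gradient estimate of [15] block by block and adapt the perturbation size to the observed loss.

**Algorithm 1** (cyclic tracking).

1. *Initialization.* Set $z=0$ and $\alpha=\gamma^3/(100\kappa kq^2)$.

2. *Cycle of $k+1$ steps.* Output $z$ throughout the cycle.

   a. Observe the value $y^0$ at $z$ and set $\beta=\frac\gamma2\big(\sqrt{2y^0/M}+(k+1)\delta\big)$.

   b. For $u=1,\ldots,k$, draw $\Delta_u$ uniformly from the unit sphere of the $u$th block and observe the value $y^u$ at $z+\beta\Delta_u$.

   c. For the next cycle replace $z$ by $z-\alpha g$, where $g=\dfrac{2q}{(M+\mu)\beta}\sum_{u=1}^ky^u\Delta_u$.

3. Repeat step 2.

**Theorem 2.** *Under assumptions 1–3 and condition (6), Algorithm 1 satisfies*

$$\sup_t\sqrt{\mathrm E\|\widehat\theta_t-\theta_t\|^2}\le C\kappa\gamma^{-4}d^2\delta.$$

For $k=1$ condition (6) always holds, so full randomization gives a polynomial error. For $k\ge2$ it is equivalent to $\kappa<\kappa_k$, where

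$$\kappa_k=\frac{\sqrt k+1}{\sqrt k-1}.$$

Theorems 1 and 2 therefore give the following dichotomy.

**Corollary 1.** *Fix $k\ge2$ and $\kappa$, and let $d=kq\to\infty$. If $\kappa<\kappa_k$, then $L_q=O(d^2\delta)$, and a cyclic algorithm achieves this bound. If $\kappa>\kappa_k$, then*

$$\liminf_{d\to\infty}\frac1d\ln\frac{L_q}\delta\ge\frac12\,h(1/k,\varepsilon^2)>0.$$

## 3. THE DETERMINISTIC TRACKING PROBLEM

In this section we use only the drift bound and inequalities (2). Convexity is not needed.

### 3.1. Comparison of Two Measurements

With any two points $z,z'$ we associate the observation points

$$x=\frac{z+z'}2+\varepsilon\,\frac{z-z'}2,\qquad x'=\frac{z+z'}2-\varepsilon\,\frac{z-z'}2.\tag{7}$$

**Lemma 2.** *Let $\|z-z'\|=2KR$, and let $y,y'$ be observed at $x,x'$ at consecutive times, in either order. If the minimum point $\theta$ at the time when $y$ is observed satisfies $\|\theta-z\|<R-\delta/\varepsilon$, then $y<y'$.*

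Thus, apart from a margin for the drift, one comparison excludes one of the balls $B(z,R)$ and $B(z',R)$. Their boundaries are Apollonius spheres of the pair $x,x'$.

### 3.2. Two Distant Balls of Large Mass

A comparison is useful if both balls contain many candidates for the minimum point. The set of candidates is produced by earlier comparisons and need not be convex or symmetric. We therefore need a statement about arbitrary measures.

**Lemma 3.** *Let $\Lambda\ge1$ and $0<r\le D$. Let $\pi$ be a probability measure on $\mathbb R^d$ whose support has diameter at most $D$, and put*

$$p=\frac{\Lambda^{-d}}{17\,d\ln(2dD/r)}.$$

*Then at least one of the following holds:*

*(i) some ball of radius $r$ has mass at least $p$;*

*(ii) two balls of a common radius $\rho\ge r$, with centers at least $2\Lambda\rho$ apart, each have mass at least $p$.*

The factor $\Lambda^{-d}$ cannot be improved. For the uniform measure on a ball, one of any two balls positioned as in (ii) has mass at most $\Lambda^{-d}$. This is checked after the proof of the lemma.

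### 3.3. Tracking Algorithm and the Exact Exponent

If $\varepsilon^2<1/d$, we first increase $M$ until $\varepsilon^2=1/d$. This preserves (2) and gives $K^d\le2$, so it affects only the absolute constant in Theorem 3 below. Define

$$n=\begin{cases}47\,d^2K^d\ln^2(29dK),&K\le d,\\ 1200\,d^2K^{d-1}\ln d,&K>d,\end{cases}\qquad N=2\lceil n\rceil,\tag{8}$$

$$\eta=2N\delta,\qquad r=2d\eta,\qquad \Lambda=K(1+1/d),\qquad D=2(\Lambda+2)r.$$

Call the balls $B(z,\rho)$ and $B(z',\rho)$ *distant* if $\rho\ge r$ and $\|z-z'\|\ge2\Lambda\rho$. To *test* them means to observe $y,y'$ at the points (7), and to reject the first ball if $y\ge y'$ and the second otherwise.

**Algorithm 2** (tracking by comparisons).

1. *Initialization.* Set $S=\{0\}$.

2. *Stage of $N$ steps.* Output a fixed point of $S$ throughout the stage. Let $S_*$ consist of the points of $S$ that are farther than $D-\eta$ from some point of $S$.

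   a. Form a list of balls of radius $r$ in one of two ways.

   - a-1) If $K\le d$, take a maximal subset $X\subset S_*$ with pairwise distances at least $\eta$. While $X$ is nonempty, apply Lemma 3 to the uniform measure on $X$. If (i) holds, add that ball to the list and delete its points from $X$. Otherwise test the two balls from (ii) and delete from $X$ the points of the rejected ball.
   - a-2) If $K>d$, list a smallest covering of $S_*$ by balls of radius $r$.

   b. While the list contains two distant balls, test them and remove the rejected one.

   c. Let $Y$ be the closed $\eta$-neighborhood of the union of the remaining balls, and put $S'=(S\setminus S_*)\cup(S\cap Y)$. When $N$ steps have elapsed, replace $S$ by the closed convex hull of $S'+B(0,N\delta)$.

3. Repeat step 2.

**Theorem 3.** *If assumption 2 and inequalities (2) hold, then every stage of Algorithm 2 needs at most $N$ measurements, and*

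$$\sup_t\|\widehat\theta_t-\theta_t\|\le C\,d^4(\ln d)^2\,K^d\delta.$$

We combine this with Theorem 1, using $L_q\le L_0$ and $h(a,\varepsilon^2)\to2\ln K$ as $a\to0$.

**Corollary 2.** *For all $d\ge2$ and $0<\mu<M$,*

$$\frac1{20}K^d\delta\le L_0\le C\,d^4(\ln d)^2\,K^d\delta.$$

*The same bounds hold for the minimax error of deterministic algorithms. If $\kappa$ is fixed and $q=o(d)$, then*

$$\lim_{d\to\infty}\left(\frac{L_q}{\delta}\right)^{1/d}=\frac{M+\mu}{2\sqrt{M\mu}}.$$

In a fixed dimension the deterministic error is therefore of exact order $\kappa^{d/2}\delta$. The same arguments apply to the static problem.

**Theorem 4.** *Let $\theta\in B(0,1)$ be fixed. Suppose that a query at any $x\in\mathbb R^d$ returns $y(x)$, where $y$ is an unknown function satisfying $\mu\|x-\theta\|^2\le2y(x)\le M\|x-\theta\|^2$. A deterministic algorithm can find a point within distance $1/2$ of $\theta$ with $Cd^2K^d\ln^2(dK)$ queries. Any randomized algorithm that does so with probability at least $1/2$ on every instance needs a budget of at least $K^d/8$ queries.*

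## 4. EXAMPLES

We first show that, at and above the threshold, the usual two-measurement cyclic schemes fail even on a nonrandom scenario. Consider a fixed schedule of coordinate blocks of size at most $q\le\varepsilon^2d$. Suppose that $x_{2s-1}$ and $x_{2s}$ differ only in the $s$th active block, and that the observations are used only through the differences $y_{2s}-y_{2s-1}$. Algorithm (14) of [6] is of this kind.

Let $V_s$ be the coordinate subspace of the $s$th block and let $\xi=(1,\ldots,1)^{\mathrm T}/\sqrt d$. The squared distance from $\xi$ to $V_s$ is at least $1-q/d\ge K^{-2}$. Lemma 1 gives a matrix $H_s$, and comparing linear terms in (4) shows that $H_s\xi\perp V_s$. For $t=2s-1$ and $t=2s$, put

$$\theta_t=\pm s\delta\xi,\qquad f_t(x)=\tfrac12(x-\theta_t)^{\mathrm T}H_s(x-\theta_t).$$

Both signs produce the same differences $y_{2s}-y_{2s-1}$, and hence the same estimates. For one of the signs the mean squared error is unbounded.

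With six equal blocks, one for each object in the simulation of [6], this happens as soon as $\kappa\ge2.38$. With one hundred blocks, $\kappa\ge11/9$ is enough. The functional actually used in that simulation is separable and is not affected. The example shows why a blockwise assumption is needed there.

Next, consider a movable sensor that measures only the distance to a target, with an arbitrary relative error of at most $\nu<1$. Half the squared reading satisfies (2) with $\mu=(1-\nu)^2$ and $M=(1+\nu)^2$. The optimal base and the base of the grid argument are

$$K=\frac{1+\nu^2}{1-\nu^2}\qquad\text{and}\qquad\sqrt\kappa=\frac{1+\nu}{1-\nu}.$$

For small $\nu$, the logarithm of the optimal base is thus quadratic in the error level, rather than linear. At the 5% level used in [6], the two bases are about $1.005$ and $1.105$. For $d=1000$, their $d$th powers are about $150$ and $3\cdot10^{43}$.

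## 5. CONCLUSION

Under time-varying curvature, a polynomial tracking guarantee for a fixed number $k$ of equal cyclic blocks is possible below the condition number $\kappa_k$ and impossible above it. For deterministic plans, and for plans randomized in $o(d)$ predictable directions, the minimax error grows exponentially with the exact base $(M+\mu)/(2\sqrt{M\mu})$.

Several questions remain open. For fixed $k$ and $\kappa>\kappa_k$, our bounds place the exponent between $h(1/k,\varepsilon^2)/2$ and $\ln K$ but do not determine it. We have not determined $L_q$ at $\kappa=\kappa_k$ or optimized the polynomial factors. Algorithm 2 is economical in measurements only, and we make no claim about its computational cost.

## APPENDIX

**Proof of Lemma 1.** For every real $\tau$,

$$\tau\|x-\xi\|^2+(1-\tau)\|\xi\|^2=\|\xi-\tau x\|^2+\tau(1-\tau)\|x\|^2.\tag{A.1}$$

Take $x\in E$ and $\tau=\pm\varepsilon$. By (3), $\|\xi-\tau x\|^2\ge1-\tau^2$. Since $\|\xi\|\le1$, we obtain

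$$\tau\|x-\xi\|^2\ge\tau(1-\tau)(\|x\|^2+1).$$

The two signs of $\tau$ give

$$\mu\|x-\xi\|^2\le c(\|x\|^2+1)\le M\|x-\xi\|^2,\qquad x\in E.\tag{A.2}$$

In particular, $\xi\notin E$. Hence there is a linear functional $\ell$ on $W=\operatorname{span}(E-\xi)$ such that $E-\xi=\{w\in W:\ell(w)=1\}$. Define the quadratic form

$$Q(w)=c\big(\|w+\ell(w)\xi\|^2+\ell(w)^2\big),\qquad w\in W.$$

Then $Q(x-\xi)=c(\|x\|^2+1)$ on $E$. By (A.2) and homogeneity, $\mu\|w\|^2\le Q(w)\le M\|w\|^2$ whenever $\ell(w)\ne0$. By continuity this holds on all of $W$. Let $H$ be the orthogonal sum of the operator of $Q$ on $W$ and $\mu I$ on $W^\perp$. ∎

**Proof of Theorem 1.** Fix an algorithm of rank $q$.

*A preliminary bound.* Since $q+1<d$, there is a unit vector $w_t$ orthogonal to every vector of $E_t-\theta_{t-1}$. Put $\theta_t=\theta_{t-1}\pm\delta w_t$ with an independent fair sign, and $f_t(x)=\mu\|x-\theta_t\|^2/2$. The values on $E_t$ do not depend on the sign. Thus $L_q\ge\delta$.

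*The main scenario.* Let $T=\lfloor1/(4p_q)\rfloor$ and suppose that $T\ge1$. Divide time into epochs of length $T$. For each epoch draw an independent $\xi$ uniformly from $B(0,1)$, using $\zeta_0$. If the epoch follows time $t_0$, put

$$\theta_{t_0+s}=\theta_{t_0}+s\delta\xi,\qquad \widetilde E_s=\frac{E_{t_0+s}-\theta_{t_0}}{s\delta},\qquad s=1,\ldots,T.$$

If (3) holds for $\xi$ and $\widetilde E_s$, take $H$ from Lemma 1. Otherwise take $H=\mu I$. For $t=t_0+s$, set $f_t(x)=\frac12(x-\theta_t)^{\mathrm T}H(x-\theta_t)$. Assumptions 1–3 hold. In the first case the observation is

$$y_{t_0+s}=\frac c2\big(\|x_{t_0+s}-\theta_{t_0}\|^2+s^2\delta^2\big).\tag{A.3}$$

*The reference run.* Condition on all $\zeta_t$, $t\ge1$, and on the vectors drawn for earlier epochs. Run the algorithm through the current epoch with the answers (A.3). The resulting subspaces and final estimate do not depend on $\xi$.

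Let $G$ be the set of $\xi\in B(0,1)$ that satisfy (3) for all $T$ rescaled subspaces of this run. Then $G=-G$. By induction on $s$, the actual run coincides with the reference run whenever $\xi\in G$.

The orthogonal projection of $\xi$ onto a subspace of dimension $d-q$ has a radially nonincreasing density. Among balls of a given radius in that subspace, the centered one therefore has the largest probability. It follows that $\xi$ lies within $1/K$ of a given affine subspace of dimension at most $q$ with probability at most $p_q$. Hence $\mathbb P(G)\ge1-2Tp_q\ge1/2$.

Also, $\mathbb P\{\|\xi\|<1/2\}\le1/4$. The symmetry of $G$ cancels the cross term in the squared error, so

$$\mathrm E\|\widehat\theta_{t_0+T}-\theta_{t_0+T}\|^2\ge T^2\delta^2\,\mathrm E\big[\mathbf 1_G\|\xi\|^2\big]\ge\frac{T^2\delta^2}{16}.$$

This holds in every epoch. Together with the preliminary bound it gives, for every $T\ge0$,

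$$L_q\ge\delta\max\{1,T/4\}\ge\frac{\delta(T+1)}5\ge\frac\delta{20p_q}.$$

For a deterministic algorithm, one can successively fix each sign or vector $\xi$ so that the squared error is at least its conditional mean. This makes the scenario nonrandom.

*Evaluation of $p_q$.* Clearly $p_0=K^{-d}$. For general $q$ we use the Chernoff argument of [16]. The vector $\xi$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^{d+2}$. Put $a=(q+2)/(d+2)$ and $b=\varepsilon^2$. Then

$$p_q=\mathbb P\{(1-b)Z_1-bZ_2\ge0\},$$

where $Z_1,Z_2$ are independent chi-square variables with $q+2$ and $d-q$ degrees of freedom. For $a<b$, take $s=(b-a)/(b(1-b))$. Then

$$p_q\le\mathrm E\,e^{s((1-b)Z_1-bZ_2)/2}=\Big(\frac ba\Big)^{(q+2)/2}\Big(\frac{1-b}{1-a}\Big)^{(d-q)/2}=e^{-(d+2)h(a,b)/2}.$$

This proves (5). ∎

**Proof of Theorem 2.** Put $m=(M+\mu)/2$. A function satisfying assumption 1 obeys [17, Theorem 2.1.12]

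$$(M+\mu)\langle\nabla f(x),x-\theta\rangle\ge M\mu\|x-\theta\|^2+\|\nabla f(x)\|^2.$$

Equivalently,

$$\|\nabla f(x)/m-(x-\theta)\|\le\varepsilon\|x-\theta\|.\tag{A.4}$$

Consider one cycle and condition on everything up to the observation of $y^0$. Let $w$ be $z$ minus the minimum point at that time. Put $\sigma=(k+1)\delta$ and $b=\|w\|+\sigma$. During the cycle the minimum point stays within $b$ of $z$. By (2),

$$\frac{\gamma b}{2\sqrt\kappa}\le\beta\le\frac{\gamma b}2.$$

Let $P_u$ be the projector onto block $u$, and let $f^u$ be the function observed in that block. Given the past, $f^u$ is fixed and $\Delta_u$ is uniform. By the divergence theorem, the conditional mean of $P_ug$ is the average of $P_u\nabla f^u(z+\beta v)/m$ over $v$ in the unit ball of the block. By (A.4), it differs from $P_uw$ by at most $\varepsilon(b+\beta)+\sigma$.

Now average over the earlier perturbations of the cycle. The blocks are orthogonal and $\varepsilon\sqrt k=1-\gamma$, so

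$$\|\mathrm Eg-w\|\le(1-\gamma)(1+\gamma/2)b+\sqrt k\,\sigma\le(1-\gamma/2)\|w\|+2\sqrt k\,\sigma.$$

Moreover, $0\le y^u\le M(b+\beta)^2/2$. Therefore

$$\|g\|\le\frac{q\sqrt k\,(b+\beta)^2}{\beta}\le\Gamma b,\qquad \Gamma=\frac{5q\sqrt{k\kappa}}\gamma.$$

Separating the mean and the variance gives

$$\mathrm E\|w-\alpha g\|^2\le\big((1-\alpha\gamma/2)\|w\|+2\alpha\sqrt k\,\sigma\big)^2+\big(\alpha\Gamma\|w\|+\alpha\Gamma\sigma\big)^2.$$

Since $\alpha=\gamma/(4\Gamma^2)$, we have

$$(1-\alpha\gamma/2)^2+\alpha^2\Gamma^2\le(1-\alpha\gamma/4)^2,\qquad \alpha(2\sqrt k+\Gamma)\le1.$$

The triangle inequality in $\mathbb R^2$ now yields

$$\sqrt{\mathrm E\|w-\alpha g\|^2}\le(1-\alpha\gamma/4)\|w\|+\sigma.$$

Let $R_j$ be the unconditional root mean square of $\|w\|$ in cycle $j$. The drift over a cycle is at most $\sigma$, so Minkowski's inequality gives

$$R_{j+1}\le(1-\alpha\gamma/4)R_j+2\sigma.$$

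As $R_1\le\delta$, it follows that $R_j\le8\sigma/(\alpha\gamma)\le1600\kappa\gamma^{-4}d^2\delta$ for all $j$. Within a cycle the error increases by at most $\sigma$. ∎

**Proof of Lemma 2.** Put $\lambda=\sqrt\kappa=(1+\varepsilon)K$ and $s=\|\theta-z\|$. From (7),

$$x'-z=\lambda^2(x-z),\qquad \|x'-z\|=\lambda R,\qquad \|x-z\|=R/\lambda.$$

Expanding the squares about $z$, and using the triangle inequality, we get

$$\|x'-\theta\|^2-\lambda^2\|x-\theta\|^2=(\lambda^2-1)(R^2-s^2),$$

$$\|x'-\theta\|+\lambda\|x-\theta\|\le(\lambda+1)(R+s).$$

Since $\lambda-1\ge\varepsilon$, division gives

$$\|x'-\theta\|-\lambda\|x-\theta\|\ge\varepsilon(R-s)>\delta.$$

By (2) and the drift bound,

$$\sqrt{2y/\mu}\le\lambda\|x-\theta\|<\|x'-\theta\|-\delta\le\sqrt{2y'/\mu}.$$

Hence $y<y'$. ∎

**Proof of Lemma 3.** For $s\ge r$, define the closed set

$$Z_s=\{z:\pi(B(z,s))\ge p\}.$$

Suppose that both alternatives fail. Then $Z_r$ is empty, and every $Z_s$ has diameter at most $2\Lambda s$. The isodiametric inequality [18] states that a set has volume at most that of a ball of the same diameter. Hence

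$$\operatorname{vol}Z_s\le\omega_d(\Lambda s)^d.\tag{A.5}$$

Let $\theta$ have law $\pi$, and let $U$ be independent and uniform in $B(0,1)$. Put

$$\varphi(s)=\mathbb P\{\theta+sU\in Z_s\}.$$

The density of $\theta+sU$ at $z$ is $\pi(B(z,s))/(\omega_ds^d)$. Outside $Z_s$ it is less than $p/(\omega_ds^d)$.

Set $s'=s(1+1/(2d))$ and $s''=s(1+1/d)$. Then

$$B(\theta+s'U,s')\subset B(\theta+sU,s'').$$

Thus $\theta+s'U\in Z_{s'}$ implies $\theta+sU\in Z_{s''}$. By (A.5),

$$\varphi(s')-\varphi(s)\le\mathbb P\{\theta+sU\in Z_{s''}\setminus Z_s\}\le p\Lambda^d(1+1/d)^d\le ep\Lambda^d.\tag{A.6}$$

We have $\varphi(r)=0$. If $s\ge2dD$ and $\|U\|\le1-1/(2d)$, then $B(\theta+sU,s)$ contains the whole support of $\pi$. For such $s$,

$$\varphi(s)\ge(1-1/(2d))^d\ge1/2.$$

Starting from $r$, the map $s\mapsto s'$ reaches this range in at most

$$\lceil(2d+1)\ln(2dD/r)\rceil\le3d\ln(2dD/r)$$

steps. Summing (A.6) gives $1/2\le3e/17$, which is false. ∎

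To check the sharpness claim of Section 3.2, let $\pi$ be uniform on $B(0,1)$. One of the two centers in (ii) satisfies $\|z\|\ge\Lambda\rho$. Apply (A.1) with $x=z$ and $\tau=1-\Lambda^{-2}$. It shows that $B(z,\rho)\cap B(0,1)\subset B(\tau z,1/\Lambda)$. Thus $\pi(B(z,\rho))\le\Lambda^{-d}$.

**Proof of Theorem 3.** We show by induction that, at the start of each stage, $S$ is compact and convex, has diameter at most $D$, and contains the current minimum point $\theta^*$. This is true initially. We will use the bounds

$$D\le7Kr=14dK\eta=28dKN\delta.\tag{A.7}$$

*Number of tests for $K\le d$.* Comparing volumes gives, for the initial set $X$,

$$|X|\le(1+2D/\eta)^d\le(29dK)^d.$$

Every iteration in a-1) deletes at least a fraction $p$ of $X$, where $p^{-1}\le17e\,dK^d\ln(14dK)$. The number of iterations is therefore at most

$$1+p^{-1}d\ln(29dK)\le n.$$

Each iteration either performs one test or lists one ball. Each test in step b removes a listed ball. So there are at most $n$ tests in total.

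*Number of tests for $K>d$.* The convex body $S^+=S+B(0,r)$ has diameter at most $D+2r=2(\Lambda+3)r$. By Cauchy's formula [18], its surface area is $d\omega_d/\omega_{d-1}$ times the mean volume of its projections onto hyperplanes. Applying the isodiametric inequality to these projections bounds the area by $d\omega_d((\Lambda+3)r)^{d-1}$.

A point of $S_*+B(0,r)$ belongs to $S^+$ and is farther than $D-\eta-r$ from some $\theta'\in S$. On the other hand, $S^+\subset B(\theta',D+r)$. Such a point therefore lies within $2r+\eta\le3r$ of the boundary of $S^+$.

The inner boundary layer of a convex body has volume at most its thickness times the surface area of the body. This follows from the coarea formula and the monotonicity of surface area for convex bodies. Hence

$$\operatorname{vol}(S_*+B(0,r))\le3d\,\omega_dr^d(\Lambda+3)^{d-1}.$$

By Rogers' theorem [19], $\mathbb R^d$ has a periodic covering by balls of radius $r$ with density at most $7d\ln d$. Translate this covering uniformly at random. The expected number of balls that meet $S_*$ is at most

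$$21d^2(\ln d)(\Lambda+3)^{d-1}.$$

Since $K>d$, we have $\Lambda+3\le K(1+4/d)$. The list thus contains at most $21e^4d^2(\ln d)K^{d-1}\le n$ balls, and again there are at most $n$ tests.

In both cases the stage needs at most $N$ measurements.

*Correctness of the tests.* During the stage the minimum point stays within $N\delta$ of $\theta^*$. Since $N>\sqrt d\ge1/\varepsilon$, we have $N\delta+\delta/\varepsilon<\eta$. For distant balls of radius $\rho$, the number $R$ in Lemma 2 satisfies

$$R\ge(1+1/d)\rho\ge\rho+2\eta.$$

If $\|\theta^*-z\|\le\rho+\eta$, the minimum point is therefore at distance less than $R-\delta/\varepsilon$ from $z$ throughout the stage. The same holds with $z'$ in place of $z$. By Lemma 2, *a ball within distance $\eta$ of $\theta^*$ is never rejected.*

*The induction step.* Suppose that $\theta^*\in S_*$. In case a-1), some point of $X$ is within $\eta$ of $\theta^*$. No test deletes this point, so it eventually belongs to a listed ball. In case a-2), a listed ball contains $\theta^*$ itself. In either case that ball survives step b, and $\theta^*\in Y$. Consequently $\theta^*\in S'$, whether or not $\theta^*\in S_*$.

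The surviving centers are pairwise less than $2\Lambda r$ apart. Hence

$$\operatorname{diam}Y\le2\Lambda r+2r+2\eta\le D-\eta.$$

A point of $S\setminus S_*$ is within $D-\eta$ of every point of $S$. Thus $\operatorname{diam}S'\le D-\eta$. Enlarging $S'$ by $N\delta=\eta/2$ and taking the closed convex hull gives a set of diameter at most $D$ that contains the new minimum point. This completes the induction.

By (A.7), the error never exceeds $D+N\delta\le29dKN\delta$. Substituting (8) gives $Cd^4(\ln d)^2K^d\delta$ for $K\le d$, and $Cd^3(\ln d)K^d\delta$ for $K>d$. ∎

**Proof of Theorem 4.** For the upper bound, take $r=1/(14K)$, $\eta=r/(2d)$, and $\Lambda=K(1+1/d)$. Perform steps a-1) and b once, with $B(0,1)$ in place of $S_*$ and with $D=2$ in Lemma 3.

There is no drift, so by Lemma 2 a ball within $\eta$ of $\theta$ is never rejected. As above, $Y$ contains $\theta$ and has diameter at most $7Kr=1/2$. Any point of $Y$ is a valid answer. The query bound follows from

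$$|X|\le(1+56dK)^d,\qquad p^{-1}\le17e\,dK^d\ln(56dK).$$

For the lower bound, draw $\theta$ uniformly from $B(0,1)$. Put $y(x)=c(\|x\|^2+1)/2$ if both $\|\theta-\varepsilon x\|$ and $\|\theta+\varepsilon x\|$ are at least $1/K$. Otherwise put $y(x)=\mu\|x-\theta\|^2/2$. This function is admissible by (A.2).

Fix the randomness of an algorithm with a budget of $T$ queries. Its run differs from the run with answers $c(\|x\|^2+1)/2$ with probability at most $2TK^{-d}$. The output of the latter run does not depend on $\theta$, so it is within $1/2$ of $\theta$ with probability at most $2^{-d}\le1/4$. Success with probability $1/2$ therefore requires $T\ge K^d/8$. ∎
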